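# A Quasi-Polynomial versus NP-Hard Dichotomy for Constrained Input Selection in Structurally Full-Rank Systems with Finitely Many Forbidden Actuation Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum constrained input selection (minCIS) problem asks for a cheapest subset of given inputs that makes a linear system structurally controllable. It is NP-hard even for dynamics of full structural rank, a class that contains the structural leader-selection problems. For this class we classify every restriction given by finitely many forbidden induced subgraphs of the incidence graph between the inputs and the source components of the dynamics. A subgraph is forbidden regardless of which of its vertices are inputs. If some forbidden graph is a disjoint union of paths and subdivided claws, the minCIS can be solved exactly in time $N^{O(\log^2N)}$, where $N$ is the order of the incidence graph. Otherwise it is NP-hard, and has no $2^{o(N)}$ algorithm under the Exponential Time Hypothesis. The same dichotomy holds for minimum set covering. For dynamics with structural rank deficiency $d$, a randomized version of the algorithm costs an additional factor $2^{O(d)}$.

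## 1. Introduction

The designer of a large networked system can seldom place actuators freely. A list of candidates is given, each acting on a prescribed part of the plant, and a cheap subset must be chosen. This choice is hard in the worst case. Actual lists are shaped by geography and technology, however, and some patterns of overlap among actuators never occur in them. This paper asks which missing patterns remove the hardness.

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,$$
with zero patterns $\bar A\in\{0,\star\}^{n\times n}$ and $\bar B\in\{0,\star\}^{n\times p}$. A pair of patterns is *structurally controllable* if some choice of its free entries is controllable [3], [4]. Write $\bar B_J$ for the columns indexed by $J$. The *minimum constrained input selection* (minCIS) problem, with costs, is the following.

$\mathcal P_1$ Given $\bar A$, $\bar B$ and rational costs $c_1,\dots,c_p\ge0$, determine
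$$\min_{J\subseteq\{1,\dots,p\}}\ c(J)=\sum_{j\in J}c_j\qquad\text{s.t. }(\bar A,\bar B_J)\text{ is structurally controllable.}\qquad\diamond$$

Commault and Dion [2] asked whether $\mathcal P_1$ has a polynomial solution for unit costs. Pequito, Kar and Aguiar [1] proved that it is NP-hard, and raised the possibility of tractable subclasses. They showed that dedicated inputs form one such subclass; see also [5]. They also reduced the problem to set covering when $\bar A$ has full structural rank, as it does when every agent in a network has a self-loop. The elements to be covered are the source components of the dynamics, so an instance is described by the bipartite *incidence graph* between these components and the inputs.

Later work gave approximation algorithms [6] and linear programming formulations for particular incidence patterns [7]. For set covering itself, tractable cases include totally balanced matrices [8], certain set systems with very few traces on small sets [9], and set systems of bounded rank without a large matching minor [10]. Each of these treats a particular restriction. Here we consider a whole family of restrictions at once: *for which finite lists of forbidden induced subgraphs of the incidence graph does the problem remain NP-hard?*

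We call a running time *quasi-polynomial* if it is $2^{(\log N)^{O(1)}}$. A problem with such an algorithm is not NP-hard unless all of NP has such algorithms. The Exponential Time Hypothesis (ETH) states that 3-SAT on $v$ variables has no $2^{o(v)}$ algorithm [19].

The paper has three main results.

1. For dynamics of full structural rank, every finite list gives either a quasi-polynomial problem or an NP-hard one. The first case occurs when the list contains a disjoint union of paths and subdivided claws (Theorem 1). No bound is assumed on the degrees, the number of source components or the size of the solution.
2. The same classification holds for minimum set covering (Corollary 1).
3. With randomization, the algorithm extends to arbitrary dynamics, at a cost exponential only in the rank deficiency (Theorem 2).

To our knowledge, the algorithm is new even when the forbidden graph is a single long path.

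The closest earlier classification concerns maximum independent set. Alekseev [11] proved hardness outside the same family of forests. Quasi-polynomial algorithms were later found for forbidden paths [12], [13] and forbidden subdivided claws [14]. Those algorithms use the fact that selecting any vertex deletes its whole neighbourhood. In a covering problem only the inputs can be selected, and covering a component does not rule out its other inputs. Such results need not transfer to covering problems: minimum dominating set is NP-hard on split graphs [15], which have no induced five-vertex path.

Our starting point is that branching on the inputs alone is enough (Lemma 1). We combine it with three ideas from elsewhere: branching on heavy vertices [12], a potential that counts short connections between pairs of vertices [13], and embedding a pattern by sampling connections at random [16]. The hardness proof is the classical subdivision argument of [11], [17].

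Section 2 fixes terminology. Section 3 states the main results and proves the hardness half of the dichotomy. Section 4 gives the algorithm, and Section 5 discusses two leader-selection examples.

## 2. Preliminaries and Terminology

Undirected graphs are finite and simple. For a vertex set $X$, let $\Gamma(X)$ be the set of vertices outside $X$ with a neighbour in $X$, and let $\Gamma[X]=X\cup\Gamma(X)$. A vertex set is *connected* if it is nonempty and induces a connected graph. Two vertex sets *touch* if they intersect or are joined by an edge. Otherwise they are *apart*.

A graph is *$H$-free* if it has no induced subgraph isomorphic to $H$. It is *$\mathcal H$-free* if it is $H$-free for every $H\in\mathcal H$. The isomorphism need not respect any bipartition.

A *subdivided claw* is a tree with exactly three leaves. We write $S_t$ for the subdivided claw whose three legs have $t$ vertices each, not counting the centre, and $kS_t$ for the disjoint union of $k$ copies. Let $\mathcal S$ be the class of graphs in which every component is a path (possibly a single vertex) or a subdivided claw.

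We use the following hardness result.

**Proposition 1** ([18]–[20]). Minimum vertex cover is NP-hard on graphs of maximum degree at most three. Under ETH it has no $2^{o(v)}$ algorithm on such graphs with $v$ vertices. $\diamond$

### 2.1 Structural Systems

The *state digraph* has an edge from $x_j$ to $x_i$ when $\bar A_{ij}=\star$. A *source* is a strongly connected component that no edge enters from outside. These are the non-top linked components of [1].

The *incidence graph* $G(\bar A,\bar B)$ has the inputs on one side and the sources on the other. An input is adjacent to a source if it acts on some state of that source. We write $N\le n+p$ for the number of vertices. A *cover* is a set $J$ of inputs such that every source has a neighbour in $J$. The same terms apply to induced subgraphs of an incidence graph.

The *structural rank* of a pattern is the largest rank of its realizations. It is computable by bipartite matching. The *deficiency* $d$ of $\bar A$ is $n$ minus its structural rank.

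**Proposition 2** ([3], [4]). The pair $(\bar A,\bar B_J)$ is structurally controllable if and only if $J$ is a cover and $[\bar A\ \ \bar B_J]$ has structural rank $n$. $\diamond$

The covering condition says that every state is reachable from a selected input. The rank condition is automatic under the assumption used in [1].

**Assumption 1.** The pattern $\bar A$ has full structural rank, that is, $d=0$. $\diamond$

### 2.2 Branchings

A *branch* of an incidence graph $G$ is a pair $(Y,Z)$ of disjoint sets of inputs, regarded as selected and rejected. Its *residual graph* is the induced subgraph
$$G'=G-\bigl(Y\cup Z\cup\Gamma(Y)\bigr).$$
A set $J$ of inputs *agrees* with the branch if $Y\subseteq J$ and $J\cap Z=\emptyset$. The covers of $G$ that agree with it are exactly the sets $Y\cup J'$, where $J'$ is a cover of $G'$. A vertex set *survives* in the branch if it is contained in $V(G')$. Otherwise it is *destroyed*.

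A *branching* is a list of branches such that every set of inputs agrees with exactly one of them. Refining a branch by a branching of its residual graph gives another branching of $G$.

Let $\operatorname{opt}(G)$ be the least cost of a cover, or $+\infty$ if there is none. Every branching satisfies
$$\operatorname{opt}(G)=\min_{(Y,Z)}\Bigl(c(Y)+\sum_{K\text{ component of }G'}\operatorname{opt}(K)\Bigr).\tag{1}$$

Running times below omit a factor polynomial in the encoding length of the instance. Constants in $O(\cdot)$ may depend on the forbidden graphs.

## 3. Main Results

We begin with the classification.

**Theorem 1.** Let $\mathcal H$ be a fixed finite family of nonempty graphs. Consider the instances of $\mathcal P_1$ that satisfy Assumption 1 and have an $\mathcal H$-free incidence graph.

(i) If $\mathcal H$ contains a member of $\mathcal S$, these instances can be solved exactly, for arbitrary nonnegative rational costs, in deterministic time $N^{O(\log^2N)}$.

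(ii) Otherwise the problem is NP-hard on these instances, even with unit costs and diagonal $\bar A$. Under ETH it has no $2^{o(N)}$ algorithm. $\diamond$

**Proof.** Part (i) is proved in Section 4.

For (ii), choose $h\ge1$ so that every member of $\mathcal H$ has at most $h$ vertices. Let $F$ be a graph of maximum degree at most three. Obtain $F'$ by replacing each edge of $F$ with a path of $2h+1$ edges. Subdividing one edge twice raises the vertex cover number $\tau$ by exactly one [17], so
$$\tau(F')=\tau(F)+h|E(F)|.$$

Take one state for each edge of $F'$ and one input for each vertex. Let $\bar A$ be diagonal with every diagonal entry free, and let each input act on the edges incident to its vertex. Assumption 1 holds and each state is a source. By Proposition 2, the feasible input sets are the vertex covers of $F'$.

The incidence graph is $F$ with each edge replaced by a path of $4h+2$ edges. A connected induced subgraph on at most $h$ vertices therefore has no cycle and at most one vertex of degree three. Hence every induced subgraph on at most $h$ vertices belongs to $\mathcal S$, and the incidence graph is $\mathcal H$-free. Its order is linear in $|V(F)|$, so both claims follow from Proposition 1. $\blacksquare$

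With diagonal dynamics, any set system can be written as an input matrix: the elements are the states and the sets are the columns. This gives the following consequence.

**Corollary 1.** Fix a finite family $\mathcal H$ of nonempty graphs. Minimum-cost set covering on $\mathcal H$-free element–set incidence graphs is solvable in time $N^{O(\log^2N)}$ if $\mathcal H$ contains a member of $\mathcal S$, and is NP-hard otherwise. $\diamond$

Next we relax Assumption 1.

**Theorem 2.** Fix $H\in\mathcal S$. Consider a feasible instance of $\mathcal P_1$ with deficiency $d$ and an $H$-free incidence graph. A randomized algorithm running in time $2^{O(d)}N^{O(\log^2N)}$ always returns a feasible input set, and returns an optimal one with probability at least $3/4$. $\diamond$

**Proof.** See the Appendix. $\blacksquare$

In particular, the running time remains quasi-polynomial when $d$ is polylogarithmic in $N$.

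## 4. Quasi-Polynomial Reduction of the minCIS to Smaller Independent Instances

The algorithm rests on the following decomposition.

**Theorem 3.** Fix $t\ge1$, and let $G$ be an $S_t$-free incidence graph with $m\ge8$ vertices. In time $m^{O(\log m)}$ one can list a branching of $G$ in which every component of every residual graph has at most $3m/4$ vertices. $\diamond$

We first show that branching destroys small sets that often touch one another. We then use the absence of $S_t$ to find such sets.

### 4.1 Destroying Sets That Touch

An *$s$-piece* is a connected vertex set with at least $2$ and at most $s$ vertices. A graph on $m$ vertices has at most $m^s$ of them.

**Lemma 1.** Let $G$ be an incidence graph with at most $m$ vertices, and let $\mu$ be a probability distribution on its $s$-pieces. Suppose that two independent samples from $\mu$ touch with probability at least $\gamma>0$, and put $\varepsilon=\gamma/(2s+2)$. Then $G$ has a branching with at most $m+1$ branches, each of which destroys pieces of total $\mu$-measure at least $\varepsilon$. $\diamond$

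**Proof.** Call an input *heavy* if it has a neighbour in a $\mu$-random piece with probability at least $\varepsilon$. Let $u_1,\dots,u_q$ be the heavy inputs. Take the branches
$$\bigl(\{u_i\},\{u_1,\dots,u_{i-1}\}\bigr)\quad(1\le i\le q),\qquad\bigl(\emptyset,\{u_1,\dots,u_q\}\bigr).$$
They form a branching, since they classify input sets by their first heavy member, if any.

The branch that selects $u_i$ removes all neighbours of $u_i$. It therefore destroys measure at least $\varepsilon$.

The last branch destroys the pieces that contain a heavy input. Let $\alpha$ be their measure, and let $X,X'$ be independent samples. If they touch, some edge has one end in $X$ and the other in $X'$. This also holds when they share a vertex, because that vertex has a neighbour in $X'$. One end of the edge is an input. By symmetry,
$$\Pr[\text{some input in }X\text{ has a neighbour in }X']\ge\gamma/2 .$$
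For a fixed $X$ with no heavy input, this event has probability at most $s\varepsilon$. Hence $\gamma/2\le\alpha+s\varepsilon$, which gives $\alpha\ge\varepsilon$. $\blacksquare$

In our applications $s$ is constant and $\mu$ is an explicit rational distribution. This branching is then computed deterministically in polynomial time.

**Lemma 2.** Fix $k,s\ge2$. Let $G$ be an incidence graph with at most $m$ vertices, and let $\mathcal F$ be a given family of $s$-pieces, no $k$ of which are pairwise apart. In time $m^{O(\log m)}$ one can list a branching in which every branch destroys every member of $\mathcal F$. $\diamond$

**Proof.** Suppose some members survive in the current branch, and let $\mu$ be uniform on them. Among any $k$ samples, two touch. By the union bound, two independent samples touch with probability at least $\gamma=k^{-2}$.

Apply Lemma 1 to the residual graph. In each new branch, the number of survivors is multiplied by at most $1-\varepsilon$, where $\varepsilon>0$ is constant. Since $|\mathcal F|\le m^s$, none remains after $O(\log m)$ rounds. Each round multiplies the number of branches by at most $m+1$. $\blacksquare$

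### 4.2 Consequences of a Missing Claw

Let $C$ be a connected vertex set. A *tail of $C$* is an induced path $v_0v_1\cdots v_t$ with $v_0\in\Gamma(C)$ and $v_1,\dots,v_t\notin\Gamma[C]$. The vertex set of a tail is a $(t+1)$-piece.

**Lemma 3.** In an $S_t$-free bipartite graph, no connected set has three tails that are pairwise apart. $\diamond$

**Proof.** We use the standard way of joining three vertices by an induced tree. Suppose $C$ has three such tails, with first vertices $a_1,a_2,a_3$.

Let $P$ be a shortest path from $a_1$ to $a_2$ inside $C\cup\{a_1,a_2\}$. Since $a_1$ and $a_2$ are nonadjacent, $P$ contains a vertex of $C$. Let $Q$ be a shortest path inside $C\cup\{a_3\}$ from $a_3$ to a vertex $w$ that has a neighbour on $P$; possibly $w=a_3$. Both paths are induced, they are disjoint, and $w$ is the only vertex of $Q$ with a neighbour on $P$.

The last $t$ vertices of each tail have no neighbour in $C$ or in another tail. There are two cases.

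If $w$ has exactly one neighbour $z$ on $P$, then $P$, $Q$ and the three tails induce a subdivided claw with centre $z$.

Otherwise, let $z$ and $z'$ be the first and last neighbours of $w$ on $P$. They are nonadjacent because the graph is bipartite. Delete the vertices of $P$ strictly between them. What remains of $P$, together with $Q$ and the tails, induces a subdivided claw with centre $w$.

In both cases each leg contains the last $t$ vertices of one tail. The graph thus contains an induced $S_t$, a contradiction. $\blacksquare$

**Lemma 4.** Let $D$ be a nonempty vertex set in an $S_t$-free bipartite graph. For each $(u,v)\in D^2$, let $\mu_{uv}$ be a distribution on connected sets containing $u$ and $v$. Let $\mu$ be the average of these $|D|^2$ distributions. Then two independent samples from $\mu$ touch with probability at least $(3t+6)^{-2}$. $\diamond$

**Proof.** Put $\ell=t+2$. Choose $z$ and $z_{i,j}$, for $1\le i\le3$ and $1\le j\le\ell$, independently and uniformly from $D$. Set $z_{i,0}=z$. Given these points, draw the sets $X_{i,j}$ independently, with $X_{i,j}$ distributed according to $\mu_{z_{i,j-1}z_{i,j}}$.

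The sets $X_{i,j}$ are indexed by the edges of $S_\ell$, and each has distribution $\mu$. Two sets whose edges have no common end are independent. There are fewer than $(3\ell)^2$ such pairs. If the lemma failed, the union bound would give an outcome in which all these pairs are apart. Fix that outcome, and define
$$C=X_{1,1}\cup X_{2,1}\cup X_{3,1},\qquad W_i=X_{i,2}\cup\dots\cup X_{i,\ell}.$$
These four sets are connected. The sets $W_1,W_2,W_3$ are pairwise apart, and $W_i$ meets $C$ in $z_{i,1}$.

Label each vertex of $W_i$ by some $j\ge2$ for which it belongs to $X_{i,j}$, giving $z_{i,\ell}$ the label $\ell$. Labels of adjacent vertices differ by at most one. Every vertex of $W_i\cap\Gamma[C]$ has label $2$, because $X_{i,j}$ is apart from $C$ when $j\ge3$.

A shortest path in $W_i$ from $\Gamma[C]$ to $z_{i,\ell}$ therefore has at least $\ell-2=t$ edges. It is induced, and only its first vertex lies in $\Gamma[C]$. That vertex is not in $C$, since the second vertex lies outside $\Gamma[C]$. So the first $t+1$ vertices form a tail of $C$ inside $W_i$. These three tails contradict Lemma 3. $\blacksquare$

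### 4.3 The Decomposition and the Algorithm

**Proof of Theorem 3.** Put $r=3t$ and $s=2r+1$. The proof has two steps. The first makes all balls of radius $r$ small, and the second cuts the remaining graph between its distance layers. Throughout, $m$ is the order of the original graph $G$. All residual graphs are induced subgraphs, so they are bipartite and $S_t$-free.

*Step 1: branching until every ball of radius $r$ has at most $m/8$ vertices.*

For a residual graph $G'$, let $b_{uv}(G')$ be the number of $s$-pieces of $G'$ that contain both $u$ and $v$. Define
$$\Phi(G')=\sum_{(u,v)\in V(G)^2}\ln\bigl(1+b_{uv}(G')\bigr).$$
Then $0\le\Phi\le m^2\ln(1+m^s)$, and no term increases when vertices are removed.

Suppose $G'$ has a ball $D$ of radius $r$ with $|D|>m/8$. Then $|D|\ge2$, so each vertex of $D$ has a neighbour in $G'$. Any two vertices of $D$ are joined by a path with at most $s$ vertices. Thus $b_{uv}\ge1$ for all $(u,v)\in D^2$.

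Let $\mu_{uv}$ be uniform on the pieces counted by $b_{uv}$. By Lemma 4, we may apply Lemma 1 to the average of these distributions, with $\varepsilon>0$ depending only on $t$. Fix one of the resulting branches, and let $f_{uv}$ be the fraction of the pieces counted by $b_{uv}$ that it destroys. Lemma 1 gives
$$\sum_{(u,v)\in D^2}f_{uv}\ge\varepsilon|D|^2 .$$
For $b\ge1$ and $0\le f\le1$ we have
$$\ln(1+b)-\ln\bigl(1+(1-f)b\bigr)=-\ln\Bigl(1-\frac{fb}{1+b}\Bigr)\ge\frac f2 .$$
Hence $\Phi$ decreases by at least $\varepsilon m^2/128$ in every branch.

Repeat while a large ball exists. The process stops after $O(\log m)$ rounds and produces $m^{O(\log m)}$ branches.

*Step 2: cutting a residual graph $G'$ in which all these balls are small.*

If every component of $G'$ has at most $3m/4$ vertices, there is nothing to do. Otherwise choose a root in the unique larger component, and let $L_i$ be the set of vertices at distance $i$ from it in $G'$. Let $j$ be least with $|L_0\cup\dots\cup L_j|>m/2$. Then $j\ge1$. Put
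$$C=L_0\cup\dots\cup L_{j-1},\qquad W=L_j\cup\dots\cup L_{j+t-1}.$$
The set $C$ is connected, $|C|\le m/2$, and $\Gamma(C)=L_j$.

We claim that $|W|\le m/4$. If $j\le t$, then $W$ lies in the ball of radius $r$ about the root, and the claim follows.

Suppose $j>t$. For each $v\in W$, fix a shortest path from the root to $v$, and let $T_v$ be its portion in the layers $L_{j-t},\dots,L_j$. This is a tail of the connected set $L_0\cup\dots\cup L_{j-t-1}$. Choose a maximal family of these tails that are pairwise apart. By Lemma 3 it has at most two members, and by maximality every $T_v$ touches one of them.

Every vertex of $T_v$ is within distance $2t-1$ of $v$. So $v$ is within distance $(2t-1)+1+t=r$ of the first vertex of a chosen tail. Thus $W$ lies in at most two balls of radius $r$, which proves the claim.

Now let $\mathcal F$ be the family of vertex sets of all tails of $C$ in $G'$. By Lemma 3, we may apply Lemma 2 with $k=3$. Let $G''$ be any resulting residual graph, and let $K$ be a component of $G''$.

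If $K$ avoids $C\cup L_j$, then $|K|<m/2$ by the choice of $j$.

Suppose $K$ meets $C\cup L_j$. If it also met $L_{j+t}$, take a shortest path in $K$ from $C\cup L_j$ to $L_{j+t}$. This path is induced and has at least $t$ edges. It starts in $L_j$, and all its other vertices lie in later layers. Its first $t+1$ vertices would form a surviving tail of $C$, which is impossible. Therefore $K\subseteq C\cup W$, and $|K|\le3m/4$.

Each step multiplies the number of branches by $m^{O(\log m)}$, with polynomial work at each node of the branching. $\blacksquare$

**Proof of Theorem 1(i).** By Assumption 1 and Proposition 2, it suffices to find a cheapest cover of $G=G(\bar A,\bar B)$.

Choose $H\in\mathcal H\cap\mathcal S$ and put $k=t=\max\{2,|V(H)|\}$. Then $H$ is an induced subgraph of $kS_t$, so $G$ is $kS_t$-free. The vertex sets that induce $S_t$ are $(3t+1)$-pieces, and no $k$ of them are pairwise apart. Lemma 2 therefore gives $N^{O(\log N)}$ branches whose residual graphs are all $S_t$-free.

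Solve each residual graph recursively. A graph with fewer than eight vertices is solved by enumeration. For a larger graph, apply Theorem 3, solve each component of each residual graph, and combine the answers by (1).

Each call makes $N^{O(\log N)}$ recursive calls, on graphs with at most three quarters as many vertices. The recursion has depth $O(\log N)$, so the total time is $N^{O(\log^2N)}$. Recording the minimizing branches yields an optimal cover. $\blacksquare$

**Remark 1.** The branches partition all input sets, so the recursion also computes reliabilities. In the setting of Theorem 1(i), suppose input $j$ is available independently with rational probability $\pi_j$. The probability $R(G)$ of structural controllability satisfies
$$R(G)=\sum_{(Y,Z)}\ \prod_{j\in Y}\pi_j\prod_{j\in Z}(1-\pi_j)\prod_{K\text{ component of }G'}R(K).$$
It can therefore be computed exactly within the same time bound. $\diamond$

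## 5. Illustrative Example

In the constrained leader-selection problem of [1], every agent has a self-loop and each candidate leader acts on a prescribed set of agents. Assumption 1 holds because the diagonal of $\bar A$ is free.

### Broadcast and Local Leaders

Suppose the sources are divided into teams of size at most $q$. A *local* leader reaches any subset of one team. There are also $r$ transmitters, each offering many power levels at different costs. Each level is a *broadcast* leader, and raising the level enlarges the set of sources reached. The incidence graph may have arbitrarily large degrees and complete bipartite subgraphs.

Two levels of one transmitter cannot both be interior vertices of an induced path. Their neighbourhoods are nested, so they would have the same two neighbours on the path. An induced path thus has at most $r$ interior broadcast leaders, and at most $r+2$ in total. Removing them leaves at most $r+1$ subpaths. Each subpath involves a single team and has at most $2q+1$ vertices.

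Hence there is no induced path on $(r+1)(2q+2)+2$ vertices, and Theorem 1(i) applies for fixed $q$ and $r$. The algorithm does not need to be told the teams or the transmitters.

### Forbidding Only Claws Centred at Leaders

The hard instances in Theorem 1(ii) have claws centred only at inputs. One might expect that forbidding those claws alone is enough for an efficient algorithm. It is not.

**Proposition 3.** The problem $\mathcal P_1$ is NP-hard under Assumption 1, with unit costs, even if the incidence graph has no induced $S_4$ centred at an input. $\diamond$

**Proof.** Minimum covering by three-element sets is NP-hard [23]. Use diagonal dynamics with one source for each element. For each set $\{a,b,e\}$, add two new sources $g,g'$ and three inputs with neighbourhoods
$$y:\{a,e,g\},\qquad y':\{b,e,g'\},\qquad z:\{g,g'\}.$$
The only way to cover $g$ and $g'$ with one input is to take $z$, which covers no original element. Any other way uses at least two inputs and can be replaced by $\{y,y'\}$, which covers $a$, $b$ and $e$. The new optimum is therefore the old optimum plus the number of sets.

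A claw centred at $y$ has legs starting at $a$, $e$ and $g$. A four-vertex leg starting at $g$ must be $g,z,g',y'$. Since $y'$ is adjacent to $e$, such a claw is not induced. The argument for $y'$ is symmetric, and $z$ has degree two. $\blacksquare$

## 6. Conclusions and Further Research

For dynamics of full structural rank, we have classified the minCIS under every finite list of forbidden induced subgraphs of the incidence graph. Each list gives either an exact $N^{O(\log^2N)}$ algorithm or an NP-hard problem that needs exponential time under ETH. With randomization, the algorithm stays quasi-polynomial when the deficiency is polylogarithmic.

We have not proved that the tractable side is polynomial, and this is the main question left open. A second question is to classify patterns in which the inputs and sources are distinguished. Forbidding every input with three neighbours gives the polynomially solvable edge cover problem, whereas forbidding only long claws centred at inputs leaves an NP-hard problem by Proposition 3.

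## Appendix

**Proof of Theorem 2.** We express the rank condition by vectors in $\mathbb Q^d$ and carry them through the recursion of Section 4. The pruning is the exterior-algebra method for representative families; see [21].

*A numerical rank condition.* Fix an optimal set $J^*$. Some minor of $A$ of order $n-d$, and some minor of $[A\ \ B_{J^*}]$ of order $n$, are nonzero polynomials in the free entries. Their product has degree at most $2n$. Choose all free entries independently and uniformly from $\{1,\dots,8n\}$. By the Schwartz–Zippel lemma [22], this product vanishes with probability at most $2n/8n=1/4$.

If the sampled $A$ does not have rank $n-d$, return the set of all inputs, which is feasible. Otherwise, let the rows of $L\in\mathbb Q^{d\times n}$ be a basis of its left kernel. Put $v_j=Lb_j$, where $b_j$ is the $j$th column of $B$. Then
$$\operatorname{rank}[A\ \ B_J]=n-d+\dim\operatorname{span}\{v_j:j\in J\}.$$
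By Proposition 2, every cover whose vectors span $\mathbb Q^d$ is feasible. With probability at least $3/4$, the sampled $A$ has rank $n-d$ and $J^*$ is such a cover. It remains to find a cheapest such cover.

*Representative families.* For a set $I$ of inputs, let $\omega(I)=\bigwedge_{j\in I}v_j$, taken in increasing order of indices, with $\omega(\emptyset)=1$. This vector lies in the exterior algebra of $\mathbb Q^d$, which has dimension $2^d$. Its coordinates are minors of $[v_1\cdots v_p]$, so they have polynomial bit length.

Consider families of pairs $(J,I)$ with $I\subseteq J$. A subfamily $\mathcal Q'$ *represents* $\mathcal Q$ if, for every $(J,I)\in\mathcal Q$,
$$\omega(I)\in\operatorname{span}\{\omega(I'):(J',I')\in\mathcal Q',\ c(J')\le c(J)\}.$$
This relation is transitive and is preserved by unions. Any listed family can be pruned to a representative of size at most $2^d$: scan it in order of increasing cost, and keep a pair when its vector is outside the span of those already kept.

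For families on disjoint sets of inputs, define
$$\mathcal Q_1\otimes\mathcal Q_2=\{(J_1\cup J_2,\ I_1\cup I_2):(J_1,I_1)\in\mathcal Q_1,\ (J_2,I_2)\in\mathcal Q_2\}.$$
Costs add, and $\omega(I_1\cup I_2)=\pm\,\omega(I_1)\wedge\omega(I_2)$. By bilinearity, the product of two representatives represents the product of the original families.

*The recursion.* Let $\mathcal Q(G)$ consist of all pairs $(J,I)$ in which $J$ is a cover of $G$ and $I\subseteq J$. For every branching,
$$\mathcal Q(G)=\bigcup_{(Y,Z)}\Biggl[\ \bigotimes_{y\in Y}\bigl\{(\{y\},\emptyset),(\{y\},\{y\})\bigr\}\ \otimes\bigotimes_{K\text{ component of }G'}\mathcal Q(K)\Biggr],$$
where an empty product is $\{(\emptyset,\emptyset)\}$.

The branchings of Section 4 depend only on the incidence graph. Run the same recursion with this identity in place of (1), pruning after each binary union or product. Each operation takes $2^{O(d)}$ times polynomial time. We obtain a representative of $\mathcal Q(G)$ in time $2^{O(d)}N^{O(\log^2N)}$.

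The vectors of a cover $J$ span $\mathbb Q^d$ exactly when some $I\subseteq J$ has $|I|=d$ and $\omega(I)\ne0$. In that case, some retained pair $(J',I')$ with $c(J')\le c(J)$ has a nonzero component of degree $d$. For this pair, $|I'|=d$ and $\omega(I')\ne0$.

Return $J'$ from the cheapest retained pair with this property, or return all inputs if there is none. The output is always feasible, and it is optimal with probability at least $3/4$. $\blacksquare$

## References

[1] S. Pequito, S. Kar, and A. P. Aguiar. On the complexity of the constrained input selection problem for structural linear systems. arXiv:1404.0072, 2014.

[2] C. Commault and J.-M. Dion. Input addition and leader selection for the controllability of graph-based systems. *Automatica*, 49(11), 2013.

[3] C.-T. Lin. Structural controllability. *IEEE Transactions on Automatic Control*, 19(3), 1974.

[4] J.-M. Dion, C. Commault, and J. van der Woude. Generic properties and control of linear structured systems: a survey. *Automatica*, 39(7), 2003.

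[5] A. Olshevsky. Minimum input selection for structural controllability. arXiv:1407.2884, 2014.

[6] S. Moothedath, P. Chaporkar, and M. N. Belur. Approximating constrained minimum input selection for state space structural controllability. arXiv:1704.04608, 2017.

[7] Y. Zhang, Y. Xia, and Y. Zhan. Total unimodularity and strongly polynomial solvability of constrained minimum input selections for structural controllability: an LP-based method. *IEEE Transactions on Automatic Control*, 2024.

[8] A. J. Hoffman, A. W. J. Kolen, and M. Sakarovitch. Totally-balanced and greedy matrices. *SIAM Journal on Algebraic and Discrete Methods*, 6, 1985.

[9] K. Bringmann, L. Kozma, S. Moran, and N. S. Narayanaswamy. Hitting Set for hypergraphs of low VC-dimension. arXiv:1512.00481, 2015.

[10] N. Yolov. Blocker size via matching minors. arXiv:1606.06263, 2016.

[11] V. E. Alekseev. The effect of local constraints on the complexity of determination of the graph independence number. In *Combinatorial-Algebraic Methods in Applied Mathematics*, 1982. In Russian.

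[12] P. Gartland and D. Lokshtanov. Independent set on $P_k$-free graphs in quasi-polynomial time. In *FOCS*, 2020.

[13] M. Pilipczuk, M. Pilipczuk, and P. Rzążewski. Quasi-polynomial-time algorithm for independent set in $P_t$-free graphs via shrinking the space of induced paths. In *SOSA*, 2021.

[14] P. Gartland, D. Lokshtanov, T. Masařík, M. Pilipczuk, M. Pilipczuk, and P. Rzążewski. Maximum weight independent set in graphs with no long claws in quasi-polynomial time. In *STOC*, 2024.

[15] A. A. Bertossi. Dominating sets for split and bipartite graphs. *Information Processing Letters*, 19, 1984.

[16] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results. In *SODA*, 2024.

[17] S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae*, 15, 1974.

[18] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

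[19] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.

[20] D. S. Johnson and M. Szegedy. What are the least tractable instances of max independent set? In *SODA*, 1999.

[21] F. V. Fomin, D. Lokshtanov, F. Panolan, and S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4), 2016.

[22] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *Journal of the ACM*, 27(4), 1980.

[23] M. R. Garey and D. S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
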